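# The Price of One Shot: Limits of Continuous Neural Routing Solvers

Claude

*Autonomous unpublished manuscript*

## Abstract

LinSATNet solves routing problems in one shot. A network outputs a doubly stochastic matrix that assigns cities to positions, and is trained on the relaxed tour length of this matrix. We study how small this loss can be in the worst case, relative to the optimal tour, for an arbitrary deterministic continuous solver. If the solver reads pairwise distances, the best ratio on $n$ cities is $\Theta(n)$, which a constant output already attains. If it reads coordinates in $\mathbb R^d$, $d\ge2$, the best ratio lies between $\Omega(\min\{d,n\})$ and $d^{O(1)}$. In the plane it is therefore bounded, and we show that it is at least $3/2-o(1)$. The lower bounds come from the Borsuk–Ulam theorem and concern the loss before post-processing. The upper bound comes from a short curve that passes near all cities and moves continuously with them.

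## 1. Introduction

It is natural to ask what a neural solver gives up by producing its whole answer at once. Wang et al. (2023) propose the differentiable LinSAT layer as an alternative to sequential decisions. Their first application is the traveling salesman problem with fixed starting and ending cities (TSP-SE). The layer enforces the assignment constraints, and the quadratic tour objective serves as an unsupervised loss.

On each instance this loss can be made as small as the optimal tour length. A network, however, must choose its output continuously across instances, and the loss is not convex. We show that this limits every continuous architecture, whatever its size or training. Table 1 shows how the limit depends on the input.

**Table 1.** Best worst-case ratio of loss to optimal tour length for deterministic continuous solvers.

| Input | Lower bound | Upper bound |
|---|---|---|
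| Distance matrix | $\Omega(n)$ | $n-1$ (any output) |
| Planar coordinates, rotation-invariant solver | $\Omega(n)$ | $n-1$ (any output) |
| Coordinates in $\mathbb R^d$, $d\ge2$ | $\Omega(\min\{d,n\})$ | $d^{O(1)}$ |
| Planar coordinates | $3/2-o(1)$ | $O(1)$ |

**Our results are as follows.**

1) We prove that no continuous solver on distances beats a constant output by more than a constant factor in worst-case loss ratio. We assume neither permutation equivariance nor any complexity hypothesis.

2) We construct a continuous, permutation-equivariant solver on coordinates whose ratio is polynomial in $d$ and independent of $n$. At least linear growth in $d$ is necessary.

3) We apply the lower bound to the 20-city architecture of Wang et al. If its layer enforces the constraints exactly, then for every choice of weights some instance has loss above $1.43$ times the optimum.

## 2. Related Work

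**Relaxed Assignment Losses** for routing go back to Hopfield and Tank (1985) and are used for unsupervised training by Wang et al. (2023) and Min and Gomes (2026). We know of no earlier bounds on the best ratio attainable by a continuous solver.

**Continuity Obstructions** are known for symmetric networks. Zhang et al. (2020) and Dym et al. (2024) show that point clouds in dimension at least two have no continuous canonical ordering. Our solvers may output fractional orderings, so continuous choices exist and the question is their cost.

**Universal TSP** visits the cities in a fixed order of the ambient space. In the plane this gives ratio $O(\log n)$ (Platzman and Bartholdi, 1989), and every order has ratio $\Omega(\sqrt{\log n/\log\log n})$ (Kravaris, 2024). A bounded ratio thus needs more than a fixed order. The closest precedent for our lower bound is Erschler and Mitrofanov (2021), who use the Lusternik–Schnirelmann theorem to find alternations in any order on a sphere. Our solvers may adapt to the entire labeled instance.

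**The Analyst's TSP** (Jones, 1990; Okikiolu, 1992) estimates the shortest curve through a given set by its multiscale flatness. We need the curve to depend continuously on the set. The construction borrows approximation by Lipschitz graphs from David and Semmes (1991), the envelope formula from McShane (1934), shifted grids from Chan (1998), and nested clusters from Christ (1990). Measuring length by counting intersections follows the treatment of Jones's theorem in Bishop and Peres (2017). We prove the forms we need.

## 3. Methodology

Sec. 3.1 defines the model, Sec. 3.2 proves the lower bounds, and Sec. 3.3 constructs the solver.

### 3.1 Preliminaries: One-Shot Solvers

An instance consists of $n\ge3$ cities with distances $D_{ij}$. Cities may coincide, but not all of them. A tour starts at city $1$, visits the $N=n-2$ *inner* cities, and ends at city $n$. Let $\mathrm{OPT}$ be the least length of a tour.

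Let $\mathcal B$ be the set of doubly stochastic $n\times n$ matrices with $X_{11}=X_{nn}=1$. The loss of Wang et al. is
$$L(X)=\sum_{k=1}^{n-1}\sum_{i,j}D_{ij}X_{ik}X_{j,k+1}.$$
It is the expected length of a walk whose $k$-th city is drawn from column $k$, independently over $k$. Since $D_{ij}\le \mathrm{OPT}$, every $X$ has $L(X)\le(n-1)\mathrm{OPT}$.

A *coordinate solver* is a continuous map from instances $x\in(\mathbb R^d)^n$ to $\mathcal B$, with Euclidean distances. A *distance solver* is a continuous map from distance matrices to $\mathcal B$. A solver is *equivariant* if relabeling the inner cities permutes the rows of its output accordingly.

### 3.2 Lower Bounds from Antipodal Instances

We use the Borsuk–Ulam theorem: every continuous odd map $S^{r-1}\to\mathbb R^{r-1}$ has a zero.

**Theorem 3.1 (Lower bounds).** *Let $N\ge12$.*

*(a) Every distance solver has a collinear instance with $L\ge\frac16\lfloor N/12\rfloor\,\mathrm{OPT}$. So does every coordinate solver with $X(-x)=X(x)$.*

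*(b) Every coordinate solver in $\mathbb R^d$ has a collinear instance with $L\ge\frac16\min\{d,\lfloor N/12\rfloor\}\,\mathrm{OPT}$. For fixed $d$ and $n\to\infty$, it has one with $L\ge(\frac{d+1}2-o(1))\,\mathrm{OPT}$.*

*Proof.* Fix an integer $1\le r\le N/12$, and let $a_i=(1,i,\dots,i^{r-1})$ for $1\le i\le\lfloor N/2\rfloor$. For each $\xi\in S^{r-1}$, at most $r-1$ of the numbers $\langle a_i,\xi\rangle$ vanish. By compactness, there is $\kappa>0$ such that for every $\xi$ at most $r-1$ of them have absolute value below $\kappa$.

Pair up the inner cities. Put one city of pair $i$ at $\langle a_i,\xi\rangle/\kappa$, clipped to $[-1,1]$, and put its partner at the negative of this value. Put the endpoints and any unpaired city at $0$. This defines a continuous odd map $\xi\mapsto p(\xi)\in[-1,1]^n$. Each instance $p(\xi)$ has coordinate sum zero and $\mathrm{OPT}=4$, and fewer than $2r$ of its inner cities lie outside $\{-1,1\}$.

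Let $X(\xi)\in\mathcal B$ be any continuous map with $X(-\xi)=X(\xi)$. Divide the inner positions into consecutive blocks $B_1,\dots,B_r$ of size at least $s=\lfloor N/r\rfloor\ge12$, and set
$$F_j(\xi)=\sum_{k\in B_j}\sum_iX_{ik}(\xi)\,p_i(\xi).$$
These functions are odd. They sum to zero because the rows of $X$ sum to one. By Borsuk–Ulam they all vanish at some $\xi$, which we now fix.

Let $m_j^+$, $m_j^-$ and $u_j$ be the masses that block $j$ assigns to cities at $1$, at $-1$, and elsewhere. Then $|m_j^+-m_j^-|\le u_j$, so $m_j^\pm\ge s/2-u_j$. Also $\sum_ju_j<2r$. By independence, the walk visits both $1$ and $-1$ during block $j$ with probability at least
$$1-e^{-m_j^+}-e^{-m_j^-}\ge1-2e^{u_j-s/2}.$$
Each such block contributes length at least $2$. At least $r/2$ blocks have $u_j\le4$, so
$$L\ge r(1-2e^{-2})\ge\tfrac r6\,\mathrm{OPT}.\tag{1}$$
If every block visits both points, the walk has length at least $2r+2$, since it starts and ends at $0$. Hence
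$$L\ge\tfrac{r+1}2\left(1-2re^{2r-s/2}\right)\mathrm{OPT}.\tag{2}$$

For (a), take $r=\lfloor N/12\rfloor$ and give the solver the instance $p(\xi)$ on a fixed line through the origin. Its output is even in $\xi$, so (1) applies.

For (b), take $r=\min\{d,\lfloor N/12\rfloor\}$ and put city $i$ at $p_i(\xi)\,\xi\in\mathbb R^r\subseteq\mathbb R^d$. This instance has the same distances as $p(\xi)$ and is itself even in $\xi$. Apply (1) and (2). ∎

### 3.3 A Continuous Solver with Ratio Independent of $n$

**Theorem 3.2 (Upper bound).** *There is an absolute constant $C$ such that, for all $d\ge2$ and $n\ge3$, some equivariant coordinate solver in $\mathbb R^d$ satisfies $L\le d^C\,\mathrm{OPT}$ on every instance.*

Write $A\lesssim B$ if $A\le d^{C'}B$ for an absolute constant $C'$. Translate and scale so that $x_1=0$ and the set $P$ of cities has diameter $1$. This normalization is continuous, and $\mathrm{OPT}\ge1$. Put
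$$\omega=\frac1{6(d+1)},\qquad\theta=10^{-9}d^{-3},\qquad G=\lceil\log_2n\rceil .$$

Paying for the cities at every scale would lose a factor $\log n$. We skip the scales on which they are already well described by a Lipschitz graph over a coordinate axis.

**Choosing the Scales.** For $p\in P$, set $h_0(p)=4$ and define recursively
$$
\begin{aligned}
R_g(p)&=16d\,h_g(p),\\
m_g(p)&=\min_{1\le a\le d}\ \max_{q\in P}\ \min\bigl\{|q-p|-2d|q_a-p_a|,\ R_g(p)-|q-p|\bigr\},\\
h_{g+1}(p)&=\theta\min_{q\in P}\bigl(|p-q|+\max\{m_g(q),\,h_g(q)/n\}\bigr).
\end{aligned}
$$
Here $m_g(p)$ measures how far the cities near $p$ stick out of the best cone around a coordinate axis. Since $0\le m_g\le R_g/2$,
$$|h_g(p)-h_g(q)|\le\theta|p-q|,\qquad h_{g+1}\le8d\theta\,h_g,\qquad4(\theta/n)^g\le h_g\le4\cdot2^{-g}.\tag{3}$$

**From Scales to Boxes.** The only box of generation $0$ is $Q_0=[-2,2]^d$. Each generation $1\le g\le G$ has its own copy of every closed cube that lies in $Q_0$, has side at least $(\theta/n)^G$, and belongs to one of the grids
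$$2^j\bigl(\mathbb Z^d+\tfrac i{d+1}(1,\dots,1)\bigr),\qquad j\in\mathbb Z,\quad0\le i\le d.$$
This finite list does not depend on the instance. For a box $Q$ of generation $g$, with side $\ell_Q$ and center $c_Q$, put
$$\operatorname{fit}(Q,p)=\min\left\{\frac{\operatorname{dist}(p,\mathbb R^d\setminus Q)}{\omega\ell_Q}-1,\ \ 3-\left|\log_2\frac{\ell_Q}{h_g(p)}\right|\right\}$$
and $\operatorname{fit}(Q)=\max_{p\in P}\operatorname{fit}(Q,p)$. All these quantities are continuous in the instance.

Call $Q$ *active* if $\operatorname{fit}(Q)>0$. An active box has a *witness* $p\in P$ with
$$\operatorname{dist}(p,\mathbb R^d\setminus Q)>\omega\ell_Q,\qquad\ell_Q/8<h_g(p)<8\ell_Q.\tag{4}$$

*Proof of Theorem 3.2.* A *curve* is a 1-Lipschitz map $\lambda:[0,T]\to\mathbb R^d$, and $T$ is its *duration*. It depends continuously on the instance if $T$ does and $\lambda(\min\{t,T\})$ is jointly continuous in $t$ and the instance. We use two lemmas, proved in Appendices A and B.

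**Lemma 3.3.** *There is a curve, determined by $P$ and continuous in the instance, that passes within $\delta=8d/n$ of every city and has duration $0<T\lesssim\sum_{Q\text{ active}}\ell_Q$.*

**Lemma 3.4.** $\sum_{Q\text{ active}}\ell_Q\lesssim\mathrm{OPT}$.

Let $\lambda$ be this curve. For each inner city $i$, let $f_i$ be the probability density on $[0,T]$ proportional to $(2\delta-|\lambda(t)-x_i|)_+$. Put $F(t)=\sum_i\int_0^tf_i$ and define the inner block of $X$ by
$$X_{i,k+1}=\int_0^Tf_i(t)\,\mathbf 1\{k-1<F(t)<k\}\,dt,\qquad1\le k\le N.$$
The map $F$ sends the measure $\sum_if_i\,dt$ to Lebesgue measure on $[0,N]$. Thus the inner block is doubly stochastic, and the set where $F$ is an integer carries no mass. Dominated convergence then shows that $X$ is continuous. It is equivariant because $\lambda$ depends only on $P$.

Choose $0=t_0<\dots<t_N=T$ with $F(t_k)=k$. Every city in the support of column $k+1$ is within $2\delta$ of $\lambda([t_{k-1},t_k])$. The step from column $k+1$ to column $k+2$ therefore costs at most $t_{k+1}-t_{k-1}+4\delta$, for $1\le k<N$. The first and last steps cost at most $1$ each. Hence
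$$L\le2T+4n\delta+2\lesssim\mathrm{OPT}.\qquad∎$$

**Corollary 3.5.** *For this solver, any random tour with marginals $X$ has expected length at most $3d^C\,\mathrm{OPT}$.*

*Proof.* Let $y,z$ be the tour's cities in positions $k,k+1$. Draw fresh independent samples $y',z'$ from these columns. Then $|y-z|\le|y-z'|+|z'-y'|+|y'-z|$, and each term on the right has expectation equal to the $k$-th summand of $L$. ∎

Such a random tour exists by the Birkhoff decomposition of $X$.

## 4. Case Study I: The Planar LinSATNet Solver

Wang et al. use $n=20$ and a Transformer without positional encoding, which is continuous and equivariant. We take their layer to enforce the constraints exactly.

**Corollary 4.1.** *Every equivariant planar solver for $n=20$ has an instance with $L>1.43\,\mathrm{OPT}$.*

*Proof.* For $\xi\in S^1$, put both endpoints at $0$, nine cities at $\xi$, and nine at $-\xi$. Consider the mass of the first group minus that of the second in the first nine inner positions. By equivariance it is odd in $\xi$, so it vanishes somewhere. There, both blocks of nine positions give mass $4.5$ to each group. As in the proof of (2), $L\ge6(1-4e^{-4.5})>1.43\cdot4$. ∎

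The same argument works after moving the family into the unit square. By continuity, the strict inequality holds on an open set of instances, which includes instances with distinct cities.

## 5. Case Study II: Sequential Solvers on Distances

Theorem 3.1 has no analogue for the expected length of a sequential policy. Given $\eta>0$, assign each tour $\pi$ a probability proportional to
$$\exp\left(-\frac{\log(n!)\,\operatorname{length}(\pi)}{\eta\max_{i,j}D_{ij}}\right).$$
Its entropy is at most $\log(n!)$, so its expected length is at most $(1+\eta)\mathrm{OPT}$. The probability of each next city, given the earlier ones, is continuous in $D$.

Thus, ignoring computational cost, continuous sequential policies can make their training loss nearly optimal on all instances. Continuous one-shot solvers on the same input lose a factor $\Theta(n)$.

## 6. Conclusion and Outlook

The best worst-case ratio for the LinSATNet routing loss is $\Theta(n)$ on distances and $\Theta(1)$ on planar coordinates. The exact planar constant and the exponent of $d$ remain open. Our lower bounds do not cover random inputs, averaging over a random seed, or tours recovered by beam search. Our upper bound does not estimate the size of a network approximating the solver.

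## Appendix A. Proof of Lemma 3.3

### A.1 Two Properties of the Boxes

**Covering.** *For every city $p$, each generation has a box with $\operatorname{fit}(Q,p)\ge2$.*

For generation $0$, take $Q_0$. Otherwise choose $2^j\in[h_g(p)/2,2h_g(p)]$. Each coordinate of $p$ is at distance less than $3\omega2^j$ from the walls of at most one of the $d+1$ grids. So in some grid, $p$ is at least this far from all walls. By (3), the cube containing $p$ has diameter below $1$ and side at least $(\theta/n)^G$. It is therefore on our list.

**Overlap.** *Each city is interior to $O(d)$ active boxes per generation.*

If $p$ lies in an active box $Q$, then (3) and (4) give $\ell_Q/16<h_g(p)<9\ell_Q$. This leaves $O(1)$ side lengths, with at most $d+1$ boxes for each.

### A.2 Graphs and Slots

For a box $Q$ and an axis $a$, define a graph $\Phi_{Q,a}(t)$ over the projection of $Q$ to that axis. Its $a$-th coordinate is $t$. For $b\ne a$, its $b$-th coordinate is
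$$\min\Bigl\{(c_Q)_b+\ell_Q/2,\ \ \min_{y\in P}\bigl(y_b+2d|t-y_a|+2\operatorname{dist}(y,Q)\bigr)\Bigr\}.\tag{5}$$
Every $y$ satisfies $y_b\ge(c_Q)_b-\ell_Q/2-\operatorname{dist}(y,Q)$. Hence the graph lies in $Q$, and only cities with $\operatorname{dist}(y,Q)<\ell_Q$ affect (5). The graph is $2d^2$-Lipschitz in $t$ and continuous in the instance.

A *child* of $Q$ is a box $Q'\subseteq Q$ of the next generation. A box may have several parents. For each parent $Q$ and each axis $a$, the point $\Phi_{Q,a}((c_{Q'})_a)$ is a *slot* of $Q'$.

**Lemma A.1.** *There is $K\lesssim1$, depending only on $d$, with the following property. If $Q'$ has positive generation and $\operatorname{fit}(Q')\ge1$, then it has a slot within $K\ell_{Q'}$ of $c_{Q'}$, in a parent with $\operatorname{fit}(Q)\ge2$.*

*Proof.* Let $Q'$ have generation $g+1$ and side $\ell'$. Choose $p$ with $\operatorname{fit}(Q',p)\ge1$. Then choose $Q$ of generation $g$ and side $\ell$ with $\operatorname{fit}(Q,p)\ge2$. By (3), $\sqrt d\,\ell'\le64d^{3/2}\theta\ell<3\omega\ell$, so $Q'\subseteq Q$.

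Let $q$ attain the minimum defining $h_{g+1}(p)$. Then
$$|p-q|+m_g(q)\le4\ell'/\theta\lesssim\ell'.\tag{6}$$
If $q\notin Q$, then $3\omega\ell\le|p-q|$. So $\ell\lesssim\ell'$, and any slot in $Q$ works.

Suppose $q\in Q$. Then $h_g(q)\ge\ell/4$ by (3). Let $a$ attain the minimum in $m_g(q)$. A city $y$ affecting (5) has $|y-q|\le2d\ell\le R_g(q)/2$. For such $y$, the first term of the inner minimum in $m_g(q)$ is the smaller one. Therefore
$$|y-q|-2d|y_a-q_a|\le m_g(q).$$
At $t=q_a$, the value of (5) is thus at least $q_b-m_g(q)$. Taking $y=q$ shows that it is at most $q_b$. So $|\Phi_{Q,a}(q_a)-q|\le d\,m_g(q)$.

By (6), both $m_g(q)$ and $|c_{Q'}-q|$ are $\lesssim\ell'$. The Lipschitz bound on $\Phi_{Q,a}$ completes the proof. ∎

### A.3 Assembling the Curve

The *frame* of $Q$ is a closed curve based at $c_Q$. For each axis in turn, it goes straight to the start of $\Phi_{Q,a}$, follows the graph, and returns straight to $c_Q$. Each of these $3d$ pieces is run at a constant rate in its parameter for time $2d^2\ell_Q$. The frame is 1-Lipschitz, and it reaches each slot at a time that does not depend on the instance.

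We build a closed curve $\lambda_Q$ in $Q$, of duration $T_Q$, working upward from generation $G$. It is the frame of $Q$ with a detour inserted at each slot of each child. Detours at the same time are inserted in a fixed order.

To define the detours of a box $Q'$, list its slots $s_1,s_2,\dots$ in a fixed order, with corresponding parents $Q_1,Q_2,\dots$. Let $[\cdot]$ denote clipping to $[0,1]$, and put
$$\varphi_j=[\operatorname{fit}(Q')]\,[\operatorname{fit}(Q_j)-1]\left[2-\frac{|s_j-c_{Q'}|}{K\ell_{Q'}}\right],\qquad w_j=\frac{(2\varphi_j-1)_+}{\max\{1,\sum_i(2\varphi_i-1)_+\}}.$$
Starting at time $0$, cut consecutive pieces of durations $w_jT_{Q'}$ from $\lambda_{Q'}$. Join the ends of piece $j$ to $s_j$ by unit-speed segments. Shrink this loop toward $s_j$, in both space and time, by the factor $\min\{1,2\varphi_j\}$. The result is the detour at $s_j$. It lies in $Q_j$ by convexity.

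Each operation is continuous, and the order of insertion is fixed. Hence $\lambda=\lambda_{Q_0}$ is continuous in the instance.

**The curve passes near every city.** Suppose $Q'\ne Q_0$ and $\operatorname{fit}(Q')\ge1$. By Lemma A.1 some $\varphi_j$ equals $1$, so $\sum_jw_j=1$. Every piece with $w_j>0$ is inserted without shrinking, into a parent whose fit exceeds $1$. By induction on the generation, the image of $\lambda$ contains that of $\lambda_{Q'}$.

By the covering property, each city lies in a generation-$G$ box with fit at least $2$ and side at most $8/n$. The curve passes through the center of this box, which is within $\delta$ of the city.

**The curve is short.** A detour has duration zero unless $\varphi_j>0$. In that case both boxes are active, and its duration is at most $w_jT_{Q'}+(4K+2d)\ell_{Q'}$. The overlap property, applied to a witness of $Q'$, leaves $O(d^2)$ such slots.

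Let $S_g$ and $\Lambda_g$ be the sums of $T_Q$ and of $\ell_Q$ over the active boxes of generation $g$, with $S_{G+1}=\Lambda_{G+1}=0$. Since $\sum_jw_j\le1$,
$$S_g-S_{g+1}\lesssim\Lambda_g+\Lambda_{g+1}.$$
Summing over $g$ gives $T=S_0\lesssim\sum_g\Lambda_g$. ∎

## Appendix B. Proof of Lemma 3.4

Let $\Gamma$ be the union of the segments of an optimal tour. Give the hyperplanes $H=\{x:\langle u,x\rangle=t\}$ the measure $\mu$ for which $u$ is standard Gaussian and $t$ has Lebesgue measure. The hyperplanes meeting a segment of length $l$ have measure $\sqrt{2/\pi}\,l$. Hence
$$\int\#(\Gamma\cap H)\,d\mu\le\mathrm{OPT}.\tag{7}$$
We charge the active boxes to these intersection points.

### B.1 Counting Intersections

For $0<\rho\le\sigma$, say that $H$ *detects* the triple $(p,\rho,\sigma)$ if there are $z,z'\in\Gamma\cap H$ with
$$|z-p|\le\rho,\qquad\rho\le|z-z'|\le\sigma.$$
A family of triples is *separated* if any two members satisfy at least one of
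$$|p-\tilde p|\ge2(\rho+\tilde\rho),\qquad144\sigma\le\tilde\rho,\qquad144\tilde\sigma\le\rho.$$

**Lemma B.1.** *If each triple in a finite separated family is detected by hyperplanes of measure $\gtrsim\rho$, then $\sum\rho\lesssim\mathrm{OPT}$.*

*Proof.* By (7), it suffices to show that a hyperplane with $Z=\Gamma\cap H$ finite and nonempty detects at most $2\#Z$ triples.

Put $Z_j=Z$ for all sufficiently negative $j$. Recursively, let $Z_j$ be a maximal $4^j$-separated subset of $Z_{j-1}$, and give each point of $Z_{j-1}$ a nearest point of $Z_j$ as its parent. The descendants in $Z$ of a point $y\in Z_j$ form a *cluster of level $j$* with center $y$.

This cluster lies within distance less than $\frac43 4^j$ of $y$. It also contains every point of $Z$ within $4^j/6$ of $y$, because that point's ancestor in $Z_{j-1}$ is at distance less than $4^j/2$ from $y$. Any two clusters are nested or disjoint, so at most $2\#Z$ distinct sets occur as clusters.

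For a detected triple, choose $j$ with $\rho/12<4^j\le\rho/3$. Assign to the triple the level-$j$ cluster $A$ containing $z$. Its diameter is below $\rho$, so $z'\notin A$.

Let $J$ be the last level at which the set $A$ is a cluster. Its center at that level lies in $A$, and so is within $2\sigma$ of $z'$. Since $z'\notin A$, we obtain
$$\rho/12<4^J<12\sigma.$$
The level $J$ depends only on $A$. Two triples assigned the same set would therefore violate all three separation conditions. ∎

**Lemma B.2.** *Let $x\in\Gamma$, and let $\beta\subseteq\Gamma$ be a path at distance at least $2\rho$ from $x$. Suppose the unit directions $v,w$ from $x$ to two points of $\beta$ satisfy $|v-w|\ge\eta$. Then the hyperplanes that meet $\beta$, and also meet $\Gamma$ within distance $\rho$ of $x$, have measure at least $c\eta^4\rho$, where $c>0$ is absolute.*

*Proof.* The set $\Gamma$ contains a path in the closed ball of radius $\rho$ about $x$, running from $x$ to a point $x+\rho y$ with $|y|=1$. For a suitable sign, the vector
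$$u_0=\frac{v-w}{|v-w|}\pm\frac\eta4y$$
satisfies $\langle u_0,v\rangle\ge\eta/4$, $\langle u_0,w\rangle\le-\eta/4$ and $|\langle u_0,y\rangle|\ge\eta/4$.

With probability $\Omega(\eta^3)$, the projection of $u$ to $\operatorname{span}(v,w,y)$ is within $\eta/8$ of $u_0$. The function $\langle u,\cdot-x\rangle$ then takes every value in $[-\eta\rho/4,\eta\rho/4]$ on $\beta$. On the short path it takes every value in $[0,\eta\rho/8]$ or every value in $[-\eta\rho/8,0]$. ∎

### B.2 Preparing the Boxes

Put $\varepsilon=1/(2d)$ and $\eta=\varepsilon/300$. The box $Q_0$ contributes $4\lesssim\mathrm{OPT}$. Divide the other active boxes into $O(d)$ classes according to the shift $i$, the residue of $\log_2\ell_Q$ modulo $8$, and the parity of the generation. It suffices to treat one class.

For each box, fix a witness $p$. Write $\ell$ for its side, $g$ for its generation, and $R=R_{g-1}(p)$. Tildes refer to a second box of the class.

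Distinct boxes of the same generation satisfy
$$|p-\tilde p|\ge\omega\max\{\ell,\tilde\ell\}.\tag{8}$$
For equal sides this follows from (4), since the boxes have disjoint interiors. Otherwise we may assume $\tilde\ell\le\ell/256$. Then $h_g(p)-h_g(\tilde p)>\ell/8-\ell/32$, and (3) gives (8).

If $\tilde g>g$, then $\tilde g\ge g+2$. Now (3) and (4) give
$$\tilde R\le16d\,h_{g+1}(\tilde p)\le16d\theta\,(64d\ell+|p-\tilde p|).\tag{9}$$

Taking $q=p$ in the recursion gives $h_g(p)\le\theta\max\{m_{g-1}(p),h_{g-1}(p)/n\}$. If the second term attains this maximum, then $\ell\le2^{-g}/n$. By (8), the class has at most $n$ boxes per generation, so these boxes contribute at most $1$.

Every remaining box has $m_{g-1}(p)\ge\ell/(8\theta)\ge\ell$. Thus
$$\text{for every axis }a\text{, some city }q\text{ has }\ \ell\le|q-p|\le R\ \text{ and }\ |q_a-p_a|\le\varepsilon|q-p|.\tag{10}$$

Put $\rho=\omega\ell/64$. Let $R'\ge\ell$ be the largest distance from $p$ to a city within distance $R$. Since $\Gamma$ joins $p$ to that city, it contains a path $\beta$ in the annulus $2\rho\le|x-p|\le R'$ that runs from the inner sphere to the outer sphere. Write its first point as $y_0=p+2\rho v$.

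Call the box *turning* if the unit direction from $p$ to some point of $\beta$ differs from $v$ by at least $\eta$. Otherwise call it *straight*.

### B.3 Turning Boxes

By Lemma B.2, the triple $(p,\rho,2R)$ is detected by hyperplanes of measure $\gtrsim\rho$. We check that these triples are separated.

For equal generations, use (8). Suppose $\tilde g>g$ and $|p-\tilde p|<2(\rho+\tilde\rho)$. Then $|p-\tilde p|\le\ell+\tilde R$, so (9) gives $\tilde R\le2080d^2\theta\ell$. Hence
$$144\cdot2\tilde R\le\ell/(576d)\le\rho.$$
Lemma B.1 now gives $\sum\ell\lesssim\mathrm{OPT}$ over the turning boxes.

### B.4 Straight Boxes

For each straight box, choose an axis $a$ with $|v_a|\ge2\varepsilon$. Call a city $q\ne p$ *steep* if $\sin\angle(q-p,v)\ge\varepsilon$. Every unit vector $w$ satisfies $\sin\angle(w,v)\ge|v_a|-|w_a|$. Therefore
$$q\text{ is not steep}\quad\Longrightarrow\quad|q_a-p_a|>\varepsilon|q-p|.\tag{11}$$

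Let $q$ be a nearest steep city among those at distance at least $\omega\ell$ from $p$. By (10) and (11), it exists and $|q-p|\le R'$. Let $\Delta$ be the power of two with $\Delta\le|q-p|<2\Delta$. Then
$$\omega\ell<2\Delta,\qquad\Delta\le R'\le R,\qquad2\rho<\Delta/16.\tag{12}$$

**Detection.** Follow $\beta$ from $y_0$ to its first point $y_1$ at distance $\Delta/8$ from $p$, and call this path $\alpha$. Put $y_2=p+(\Delta/8)v$. Since $q$ is steep,
$$|(y_2-y_0)\wedge(q-y_0)|\ge\varepsilon\Delta^2/16.$$
Straightness gives $|y_1-y_2|\le\eta\Delta/8$. Both $y_0$ and $y_1$ are within $3\Delta$ of $q$. It follows that
$$|(y_1-y_0)\wedge(q-y_0)|\ge\varepsilon\Delta^2/32.$$
So the angle between $y_0$ and $y_1$, seen from $q$, has sine at least $\varepsilon/288\ge\eta$.

The path $\alpha$ stays at distance at least $7\Delta/8$ from $q$. Apply Lemma B.2 at $q$, with radius $\Delta/8$ and path $\alpha$. Each resulting hyperplane detects $(p,\Delta/8,3\Delta)$, with $z\in\alpha$ and $z'$ near $q$. These hyperplanes have measure $\gtrsim\Delta$.

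**Selection.** For each value of $\Delta$, select a maximal collection of straight boxes with that value whose witnesses are pairwise at least $\Delta/2$ apart. Within each residue class of $\log_2\Delta$ modulo $12$, the selected triples $(p,\Delta/8,3\Delta)$ are separated. By Lemma B.1,
$$\sum_{\text{selected}}\Delta\lesssim\mathrm{OPT}.\tag{13}$$
Assign each straight box to a selected box with the same $\Delta$ whose witness is at distance less than $\Delta/2$ from its own.

**Packing.** Consider the boxes assigned to one selected box. Their witnesses are pairwise less than $\Delta$ apart. They all have the same generation, because $\tilde g>g$ would give, by (9) and (12),
$$\Delta\le\tilde R\le16d\theta\,(128d/\omega+1)\Delta<\Delta.$$

Take two of them with the same chosen axis $a$. By (8), $\omega\ell\le|p-\tilde p|<\Delta$, so $\tilde p$ is not steep for the first box. Then (8) and (11) give
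$$|p_a-\tilde p_a|>\varepsilon\omega\max\{\ell,\tilde\ell\}.$$
The intervals of length $\varepsilon\omega\ell$ centered at the numbers $p_a$ are therefore disjoint. By (12), they lie in an interval of length $2\Delta$.

Summing over the axes, the boxes assigned to one selected box have $\sum\ell\le2d\Delta/(\varepsilon\omega)\lesssim\Delta$. Together with (13), this gives $\sum\ell\lesssim\mathrm{OPT}$ over the straight boxes and proves Lemma 3.4. ∎
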